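# A Sharp Jung Theorem for Quasiconvex Min-Max Location with Euclidean Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the location of one facility in $\mathbb R^s$ so as to minimize the largest of several criteria, each a continuous, nondecreasing, quasiconvex function of the distances to the demand points. We ask how much of the optimal value is retained by $k$ of the criteria. For Euclidean distances and $2\le k\le s+1$, some $k$ criteria retain all of it once the distances are multiplied by $\sqrt{ks/((k-1)(s+1))}$. This factor is best possible, and no norm in the plane has a smaller one. For every $l_p$-norm, we determine the order of the best dimension-free factor. We also show that, for Euclidean distances and convex, positively homogeneous criteria, $O(1/\epsilon)$ subgradient evaluations give relative error $\epsilon$. This order is optimal for deterministic methods when the dimension is unrestricted.

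**Key Words.** Location theory, min-max programming, Jung's theorem, core sets, quasiconvexity, subgradient methods.

## 1. Introduction

Let $d_1,\dots,d_n\in\mathbb R^s$, $s\ge2$, be demand points, and let $\mathcal G_1,\dots,\mathcal G_n$ be compact convex sets having the origin as an interior point. Their gauges $\gamma_{\mathcal G_j}$ assign to a location $x$ the distance vector
$$\gamma(x):=(\gamma_{\mathcal G_1}(x-d_1),\dots,\gamma_{\mathcal G_n}(x-d_n)).$$
A *criterion* is a continuous, nondecreasing, quasiconvex function on $\mathbb R^n_+$. Given finitely many criteria $f_i$, $i\in I$, put $f:=\max_i f_i$ and $\varphi(x):=f(\gamma(x))$, and consider
$$\text{(P)}\qquad \varphi^*:=\inf_{x\in\mathbb R^s}\ \max_{i\in I}f_i(\gamma(x)).$$
For differentiable criteria, this is the model of Frenk, Gromicho, and Zhang (Ref. 1), who characterize its stationary points and solve it by an ellipsoid algorithm. The choice $f_i(z)=w_iz_i$ gives the Rawls, or weighted one-center, problem. In general, each criterion may depend on all the distances. It may, for instance, be the transportation cost in one demand scenario, or the mean distance traveled by one population group.

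By Helly's theorem, $s+1$ of the criteria determine $\varphi^*$. Our question is how much is lost if fewer are kept. Function values cannot measure this loss, because the class of criteria is invariant under continuous increasing transformations. We therefore measure it on the distances.

**Definition 1.1.** For $t\ge1$, a nonempty set $J\subseteq I$ is a *$t$-core* if
$$\max_{i\in J}f_i(t\gamma(x))\ge\varphi^*,\qquad\text{for every }x\in\mathbb R^s.$$
For a norm $\|\cdot\|$ on $\mathbb R^s$, let $\kappa_k(\|\cdot\|)$ be the infimum of all $t$ such that every problem (P) whose gauges equal this norm has a $t$-core with at most $k$ elements.

For positively homogeneous criteria, $J$ is a $t$-core exactly when the subproblem defined by $J$ has optimal value at least $\varphi^*/t$. The definition concerns optimal values only, and not the optimal locations of the subproblem.

The answer is known for the smallest enclosing Euclidean ball, where $f_i(z)=z_i$. The sharp factor for $k$ points is
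$$t_{k,s}:=\sqrt{\frac{ks}{(k-1)(s+1)}},\qquad 2\le k\le s+1. \tag{1}$$
This is due to Jung (Ref. 2) for $k=2$ and to Henk (Ref. 3) in general; the formulation with core sets is that of Brandenberg and König (Ref. 4). A stronger notion of core set is treated in Ref. 5, and pairs of balls with unequal radii are studied in Ref. 6. For the weighted Euclidean problem, Kumar and Yıldırım (Ref. 7) construct $(1+\epsilon)$-cores whose size depends on $\epsilon$ and on the ratio of the extreme weights. For arbitrary convex level sets, the no-dimension Helly theorems (Refs. 8 and 9) give an error of order $k^{-1/2}$ in Euclidean space and $k^{-1/\max\{p,2\}}$ in $l_p$, $1<p<\infty$, relative to an a priori radius.

We prove that, for Euclidean distances, the factor (1) holds for the whole model (Theorem 3.1). Thus, about $1/(2\epsilon)$ criteria always form a $(1+\epsilon)$-core, whatever the dimension, the demand points, and the criteria. The reason, given in Section 2, is that a weighted sum of Euclidean distances is supported at each nonoptimal point by a single weighted distance.

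Other gauges are the subject of Section 4. In the plane, the Euclidean norm minimizes $\kappa_2$. For the $l_p$-norms with $1<p<\infty$, the dimension-free loss has exact order $k^{-1/(\max\{p,2\}-1)}$, and the upper bound extends to uniformly convex gauges that are asymmetric or differ between demand points. For $p=1$, the order is $k^{-1/2}$. The Tchebycheff norm, which loses nothing in the enclosing ball problem, has the worst dimension-free factor possible for a norm.

Section 5 returns to Euclidean distances. For convex criteria that are Lipschitz continuous or positively homogeneous, Polyak's subgradient method (Ref. 10) needs only $O(1/\epsilon)$ steps. On general Lipschitz convex functions, the optimal dimension-free order is $1/\epsilon^2$ (Ref. 11). A method for quasiconvex criteria is also given.

## 2. Properties

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. A *Weber function* is a function $W(x)=\langle w,\gamma(x)\rangle$ with $w\in\mathbb R^n_+$, and $\sum_jw_j$ is its *total weight*. The first lemma, a homogeneous version of the optimality condition of Ref. 1, reduces our question to Weber functions. It holds for arbitrary gauges.

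**Lemma 2.1.** Suppose that no single criterion is a 1-core. Then there exist a point $x_0$, finitely many Weber functions $W_l$, indices $i(l)\in I$, subgradients $g_l\in\partial W_l(x_0)$, and a probability vector $\lambda$ such that
$$W_l(x_0)=1\ \text{ for all } l,\qquad \sum_l\lambda_lg_l=0, \tag{2}$$
and such that $tW_l(x)\ge1$ implies $f_{i(l)}(t\gamma(x))\ge\varphi^*$, for all $x$ and all $t\ge 1$.

**Proof.** Let $z^+$ be the componentwise positive part of $z$. The sets
$$\mathcal U_i:=\{z\in\mathbb R^n:f_i(z^+)<\varphi^*\}$$
are open and convex, and $\mathcal U_i-\mathbb R^n_+\subseteq\mathcal U_i$. They are nonempty by hypothesis, so they contain $0$. The gauge $h_i$ of $\mathcal U_i$ therefore satisfies $\mathcal U_i=\{h_i<1\}$ and is the support function of a compact set $\Omega_i\subseteq\mathbb R^n_+$.

By the definition of $\varphi^*$, the function
$$\psi(x):=\max_i h_i(\gamma(x))=\max\Big\{\langle w,\gamma(x)\rangle:w\in\bigcup_i\Omega_i\Big\}$$
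is at least 1 everywhere. In particular, some $w$ in the union is nonzero, so $\psi$ is coercive and has a minimizer $x_0$. The subdifferential of a maximum over a compact index set is the convex hull of the subdifferentials of the active functions (Ref. 12, Section VI.4.4). Hence, $0$ is a convex combination of subgradients of Weber functions active at $x_0$.

Dividing these functions by $\psi(x_0)\ge1$ gives (2), with $W_l\le h_{i(l)}\circ\gamma$ for suitable $i(l)$. If $tW_l(x)\ge1$, then $t\gamma(x)\notin\mathcal U_{i(l)}$, as required. □

To obtain a $t$-core with at most $k$ elements, it is thus enough to find at most $k$ of the $W_l$ whose maximum is everywhere at least $1/t$. Note also that, by (2), the minimum of $\sum_l\lambda_lW_l$ equals 1.

The next result strengthens the subgradient inequality.

**Theorem 2.1.** Let all distances be Euclidean, let $W$ be a Weber function, and let $g\in\partial W(x_0)$. Then, for every $y\in\mathbb R^s$,
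$$W(x_0+y)^2\ge W(x_0)^2+2W(x_0)\langle g,y\rangle+|g|^2|y|^2. \tag{3}$$
If $g\neq0$, this says that
$$W(x)\ge|g|\,|x-\hat d|,\qquad \hat d:=x_0-W(x_0)g/|g|^2,$$
for all $x$, with equality at $x_0$.

**Proof.** Put $r_j:=|x_0-d_j|$. By the sum rule, $g=\sum_jw_ju_j$, where $|u_j|\le1$ and $x_0-d_j=r_ju_j$. Let $y\ne0$ and $e:=y/|y|$. Then
$$|x_0+y-d_j|^2=r_j^2+2r_j\langle u_j,y\rangle+|y|^2\ge\big|\,r_je+|y|u_j\big|^2 .$$
The triangle inequality now gives
$$W(x_0+y)\ge\Big|\sum_jw_j\big(r_je+|y|u_j\big)\Big|=\big|\,W(x_0)e+|y|g\,\big|.$$
Squaring yields (3). □

The exchange of lengths and directions in this proof is the classical symmetry lemma associated with inversion in a sphere (Ref. 13). For two demand points, the theorem is a form of Ptolemy's inequality.

## 3. Cores for the Euclidean Norm

We need the following form of Henk's inequality (Refs. 3 and 4). A short proof is included.

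**Lemma 3.1.** Let $0$ belong to the convex hull of finitely many unit vectors $u_l\in\mathbb R^s$, and let $2\le k\le s+1$. Then some convex combination $c$ of at most $k$ of them satisfies $1-|c|^2\ge t_{k,s}^{-2}$.

**Proof.** Let $q_m$ be the maximum of $1-|c|^2$ over convex combinations of at most $m$ of the vectors. By Carathéodory's theorem, $q_{s+1}=1$. We claim that
$$q_{m-1}\ge q_m\big(1-(m-1)^{-2}\big),\qquad m\ge3 .$$
Let $c$ attain $q_m$. The claim is clear unless $c$ has $m$ positive coefficients. In that case, the minimality of $|c|$ gives $\langle u_l,c\rangle=|c|^2$ for the $m$ vectors involved. Let $u$ be one with coefficient $\mu\le1/m$, and put $c':=(c-\mu u)/(1-\mu)$. Then
$$1-|c'|^2=(1-|c|^2)\big(1-\mu^2/(1-\mu)^2\big),$$
which proves the claim. It follows that $mq_m/(m-1)$ is nonincreasing in $m$, so $kq_k/(k-1)\ge(s+1)/s$. □

We are now in a position to prove the main result.

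**Theorem 3.1.** Let all distances be Euclidean, and let $2\le k\le s+1$. Then every problem (P) has a $t_{k,s}$-core with at most $k$ elements. Moreover, $\kappa_k(|\cdot|)=t_{k,s}$.

**Proof.** We may assume that Lemma 2.1 applies. If some $g_l$ is zero, then $W_l\ge1$ everywhere, and one criterion suffices. Otherwise, $0$ belongs to the convex hull of the unit vectors $u_l:=g_l/|g_l|$. Choose $c$ and at most $k$ labels as in Lemma 3.1.

For any $y$, one of these labels satisfies $\langle u_l,y\rangle\ge\langle c,y\rangle\ge-|c||y|$. With $r:=|g_l||y|$, relations (2) and (3) give
$$W_l(x_0+y)^2\ge1-2|c|r+r^2\ge1-|c|^2\ge t_{k,s}^{-2}.$$
This proves the first assertion.

For the second, take $f_i(z)=z_i$ and the vertices of a regular simplex inscribed in the unit sphere. Then $\varphi^*=1$, while any $k$ vertices lie at distance $1/t_{k,s}$ from their centroid. □

Since $t_{k,s}^2<k/(k-1)$ and $t_{s+1,s}=1$, we obtain a bound free of the dimension.

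**Corollary 3.1.** For every $\epsilon>0$, every problem (P) with Euclidean distances has a $(1+\epsilon)$-core with at most $1+\lceil1/(2\epsilon+\epsilon^2)\rceil$ elements.

**Example 3.1.** A level set $\{W\le1\}$ of a Euclidean Weber function is a multifocal ellipsoid. Suppose that every $k$ members of a finite family of sets $\{W_i\le1\}$ intersect, where $2\le k\le s+1$. By Theorem 3.1, all the sets $\{W_i\le t_{k,s}\}$ have a common point. The number, positions, and weights of the foci may differ from set to set. Jung's theorem is the case $k=2$ with one focus of unit weight per set.

## 4. Cores for Other Gauges

For the smallest enclosing ball, two points determine the optimal value exactly when the unit ball is a parallelotope (Ref. 4). In the plane, this covers the rectangular and Tchebycheff norms. For the general planar model, these norms have no advantage over the Euclidean norm.

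**Theorem 4.1.** Every norm on $\mathbb R^s$ satisfies $\kappa_2\le2$. Every norm on $\mathbb R^2$ satisfies $\kappa_2\ge2/\sqrt3=t_{2,2}$.

**Proof.** For the upper bound, apply Lemma 2.1, and let $m_l$ be the total weight of $W_l$. Suppose that $m_1$ is the largest, and let $b$ be the weighted centroid of the demand points of $W_1$. Some $l$ satisfies $W_l(b)\ge1$. For every $x$, we have $m_1\|x-b\|\le W_1(x)$, and hence
$$1\le W_l(b)\le W_l(x)+m_l\|x-b\|\le W_l(x)+W_1(x).$$
This gives a 2-core with at most two elements.

For the lower bound, identify the plane with $\mathbb C$. By John's theorem (Ref. 14), we may assume after a linear transformation that $\|\cdot\|\le|\cdot|$, and that the identity matrix equals $\sum c_uuu^T$ for positive numbers $c_u$ and finitely many points $u$ of
$$\mathcal U:=\{u:\|u\|=|u|=1\}.$$
Here $\sum c_u=2$, so for each Euclidean unit vector $e$, some $u\in\mathcal U$ has $\langle u,e\rangle^2\ge1/2$. As $\mathcal U=-\mathcal U$, every closed arc of length $\pi/2$ meets $\mathcal U$.

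After a rotation, $\mathcal U$ meets each of the six arcs $[j\pi/3,(j+1)\pi/3]$. Indeed, this is automatic if no gap of $\mathcal U$ is longer than $\pi/3$. Otherwise, rotate such a gap to $(0,\alpha)$, where $\pi/3<\alpha\le\pi/2$, and use the points with arguments $0,\alpha,\pi,\pi+\alpha$.

For each cube root of unity $\zeta$, choose $u_1,u_2\in\mathcal U$ in the two arcs adjacent to $\zeta$. Write $u_j=\zeta e^{\mathrm i\alpha_j}$ with $|\alpha_j|\le\pi/3$, and write $\zeta=w_1u_1+w_2u_2$ with $w_j\ge0$. Thus,
$$\sum_j w_j\cos\alpha_j=1,\qquad \sum_j w_j\sin\alpha_j=0.$$
Define
$$W_\zeta(x):=\sum_{j=1}^2w_j\|x-2(\cos\alpha_j)u_j\|.$$
Since $\|\cdot\|\le|\cdot|$ with equality at $u_j$, the only subgradient of $\|\cdot\|$ at $u_j$ is $u_j$. Hence, $W_\zeta(0)=2$ and $-\zeta\in\partial W_\zeta(0)$. The three roots add up to zero, so the problem with these three criteria has $\varphi^*=2$.

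At $x=\zeta e^{\pm \mathrm i\pi/3}$, we have
$$|x-2(\cos\alpha_j)u_j|=|e^{\pm2\mathrm i\pi/3}-e^{2\mathrm i\alpha_j}|=\sqrt3\cos\alpha_j\mp\sin\alpha_j,$$
and so $W_\zeta(x)\le\sqrt3$. Any two roots share such a point $x$. Every pair of criteria therefore has optimal value at most $\sqrt3$. □

Next, we allow the gauges to be asymmetric and to vary with the demand point. Fix $1<p<\infty$, and put $\bar p:=\max\{p,2\}$.

**Assumption 4.1.** There are constants $\beta\ge1$ and $\eta>0$ such that every $\mathcal G=\mathcal G_j$ satisfies $\|y\|_p/\beta\le\gamma_{\mathcal G}(y)\le\|y\|_p$ for all $y$, and
$$\gamma_{\mathcal G}\big((y+y')/2\big)\le1-\eta\|y-y'\|_p^{\bar p},\qquad\text{whenever }\gamma_{\mathcal G}(y)=\gamma_{\mathcal G}(y')=1 .$$

The $l_p$-norm satisfies this with $\beta=1$ and with $\eta$ depending only on $p$ (Ref. 15).

The proof of the next theorem uses Maurey's sampling method (Ref. 16). Its main difficulty is that a Weber function can be almost flat along one line, a feature exploited for the Euclidean norm in Ref. 17. We sample in such a way that the subgradient vanishes exactly along this line.

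**Theorem 4.2.** Under Assumption 4.1, for every $0<\epsilon\le1$, problem (P) has a $(1+\epsilon)$-core with at most $C\epsilon^{-(\bar p-1)}$ elements, where $C$ depends only on $p,\beta,\eta$.

**Proof.** Write $\|\cdot\|$ for $\|\cdot\|_p$, and let $q$ and $\bar q$ be the conjugate exponents of $p$ and $\bar p$. Apply Lemma 2.1, and let $m_l$ be the total weight of $W_l$. For a probability vector $\nu$, the subscript $\nu$ will denote averaging over $l$, as in $W_\nu:=\sum_l\nu_lW_l$. After translating and dilating the space, we may assume that $x_0=0$ and $m_\lambda=1$.

Write
$$W_l(x)=\sum_{\alpha\in T_l}w_\alpha\gamma_\alpha(x-d_\alpha),\qquad g_l=\sum_{\alpha\in T_l}w_\alpha\xi_\alpha,\qquad\xi_\alpha\in\partial\gamma_\alpha(-d_\alpha).$$
We have $\langle\xi_\alpha,\cdot\rangle\le\gamma_\alpha$, so $\|\xi_\alpha\|_q\le1$. We may assume that each term has a vector $v_\alpha$ with
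$$\gamma_\alpha(v_\alpha)=\langle\xi_\alpha,v_\alpha\rangle=1,\qquad -d_\alpha\in\mathbb R_+v_\alpha .$$
This is clear if $d_\alpha\ne0$. If $d_\alpha=0$, express $\xi_\alpha$ as a convex combination of two boundary points of the polar body, and split the term accordingly. Put $u_\alpha:=v_\alpha/\|v_\alpha\|$.

Let $T_l':=\{\alpha\in T_l:\|d_\alpha\|\le2\beta\}$. On the unit sphere of $\|\cdot\|$, consider the pseudometric $\rho(u,v):=\min\{\|u-v\|,\|u+v\|\}$, and define
$$b_l:=\sum_{\alpha\in T'_l}w_\alpha,\qquad A_l(v):=\sum_{\alpha\in T'_l}w_\alpha\rho(v,u_\alpha).$$
Since $\sum_{T_l}w_\alpha\|d_\alpha\|\le\beta W_l(0)=\beta$, the number $b:=b_\lambda$ lies in $[1/2,1]$.

*Growth.* Let $\|v\|=1$, $0\le r\le2\beta$, and $\alpha\in T'_l$. Put $y:=rv-d_\alpha$ and $\theta:=\gamma_\alpha(y)\le4\beta$. If $\theta>0$, Assumption 4.1 applied to $y/\theta$ and $v_\alpha$ gives
$$\theta-\langle\xi_\alpha,y\rangle\ge2\eta\,\theta^{1-\bar p}\|y-\theta v_\alpha\|^{\bar p}\ge2\eta(4\beta)^{1-\bar p}\operatorname{dist}(rv,\mathbb Ru_\alpha)^{\bar p}.$$
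If $\theta=0$, the first and last expressions both vanish. Moreover, for every real $\tau$,
$$\rho(v,u_\alpha)\le\|v-\tau u_\alpha\|+\big||\tau|-1\big|\le2\|v-\tau u_\alpha\|.$$
We sum these estimates, use the subgradient inequality for the terms outside $T_l'$, and apply Hölder's inequality. With $c:=\eta(8\beta)^{1-\bar p}$, we obtain for every $\nu$ with $m_\nu=1$ that
$$W_\nu(rv)\ge1+r\langle g_\nu,v\rangle+c\,\big(rA_\nu(v)\big)^{\bar p},\qquad0\le r\le2\beta. \tag{4}$$
For $r\ge2\beta$, we simply have $W_\nu(rv)\ge(r-\beta)/\beta\ge1$.

*Sampling.* Let $e$ minimize $A_\lambda$ on the unit sphere, and put $a:=A_\lambda(e)$. The probability vectors $\nu$ satisfying
$$m_\nu=1,\qquad b_\nu=b,\qquad A_\nu(e)=a,\qquad\langle g_\nu,e\rangle=0$$
form a polytope $\Pi$ containing $\lambda$. Its vertices have at most five nonzero components. Let $\nu^1,\dots,\nu^{2N}$ be independent random vertices with expectation $\lambda$, and let $\nu$ be their mean. Then $\nu\in\Pi$, and $\nu$ has at most $10N$ nonzero components.

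Independent centered random vectors in $l_q$ satisfy
$$E\Big\|\sum X_i\Big\|_q^{\bar q}\le C_1\sum E\|X_i\|_q^{\bar q},$$
with $C_1$ depending only on $p$ (Ref. 18, Chapter 9). The vectors $g_{\nu^i}$ are centered and have $l_q$-norm at most 1. Hence, with probability at least $3/4$,
$$\|g_\nu\|_q^{\bar q}\le4C_1N^{1-\bar q}. \tag{5}$$

*The flat direction.* Define the bilinear form
$$D(\mu,\mu'):=\sum_{l,l'}\mu_l\mu'_{l'}\sum_{\alpha\in T'_l}\ \sum_{\alpha'\in T'_{l'}}w_\alpha w_{\alpha'}\rho(u_\alpha,u_{\alpha'}),$$
and let $\bar D$ be the mean of the $N$ numbers $D(\nu^{2i-1},\nu^{2i})$. The triangle inequality gives $\bar D\le2bA_\nu(v)$ for every unit vector $v$. Taking $v=e$ shows that $0\le\bar D\le2ab$. On the other hand, $E\bar D=D(\lambda,\lambda)\ge ab$, by the minimality of $a$. Therefore, $\bar D\ge ab/2$ with probability at least $1/3$.

Fix an outcome for which this inequality and (5) both hold. Then $A_\nu(v)\ge a/4$ for every unit vector $v$, and so
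$$b\rho(v,e)\le A_\nu(v)+a\le5A_\nu(v).$$
Since $\langle g_\nu,e\rangle=0$, it follows that
$$|\langle g_\nu,v\rangle|\le\|g_\nu\|_q\,\rho(v,e)\le10\|g_\nu\|_qA_\nu(v).$$
By (4) and (5), we conclude that, on all of $\mathbb R^s$,
$$W_\nu\ge1+\min_{\tau\ge0}\big(c\tau^{\bar p}-10\|g_\nu\|_q\tau\big)\ge1-C_2N^{-1/(\bar p-1)},$$
where $C_2$ depends only on $p,\beta,\eta$. For $N:=\lceil(2C_2/\epsilon)^{\bar p-1}\rceil$, the right-hand side is at least $1/(1+\epsilon)$. The support of $\nu$ gives the required core. □

The exponent cannot be improved. To state this, put $\kappa_k(p):=\sup_s\kappa_k(\|\cdot\|_p)$, and let $\asymp$ denote equality up to positive factors depending only on $p$.

**Theorem 4.3.** For $k\ge2$, we have $\kappa_k(\infty)=2$ and
$$\kappa_k(p)-1\asymp\begin{cases}k^{-1/2},&p=1,\\ k^{-1},&1<p\le2,\\ k^{-1/(p-1)},&2\le p<\infty.\end{cases}$$

**Proof.** The upper bounds for $p>1$ follow from Theorems 4.1 and 4.2.

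For $p=1$, apply Lemma 2.1 and again normalize $m_\lambda=1$. The polytope of probability vectors with $m_\nu=1$ has vertices with at most two nonzero components. Let $\nu$ be the mean of $N$ independent random vertices with expectation $\lambda$. Let $F_\nu(j,\theta)$ be the weight in $W_\nu$ of the demand points whose $j$th coordinate is at most $\theta$. Evaluating $W_\nu$ at a coordinatewise median gives
$$\min W_\nu=\sum_{j=1}^s\int_{\mathbb R}\min\{F_\nu(j,\theta),1-F_\nu(j,\theta)\}\,d\theta .$$

Fix $j$ and $\theta$, and suppose by symmetry that $F:=F_\lambda\le1/2$. The variable $F_\nu$ has mean $F$ and variance at most $F/N$, and the integrand equals $F_\nu-2(F_\nu-1/2)^+$. If $F\ge1/4$, then
$$2E(F_\nu-1/2)^+\le E|F_\nu-F|\le2F/\sqrt N .$$
If $F<1/4$, then $(F_\nu-1/2)^+\le(F_\nu-F)^2$, which gives the bound $2F/N$. Consequently,
$$E\min W_\nu\ge(1-2/\sqrt N)\min W_\lambda=1-2/\sqrt N .$$
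As $\nu$ has at most $2N$ nonzero components, this proves the upper bound for large $k$. Theorem 4.1 covers the remaining $k$.

For the lower bounds, let $J$ be any set of $k$ criteria in the following instances.

*Case 1: $2\le p<\infty$.* Take $f_i(z)=z_i$, and let $d_i$ be the $i$th coordinate vector of $\mathbb R^n$. If $\varphi(x)\le1$, then $\|x\|_p\le2$, so some $|x_i|$ is at most $2n^{-1/p}$. Hence, $\varphi^*\ge1-2n^{-1/p}$. With $\theta:=k^{-1/(p-1)}/2$, the point $x:=\theta\sum_{i\in J}d_i$ satisfies
$$\|x-d_i\|_p^p\le1-\theta+k\theta^p\le1-\theta/2,\qquad i\in J .$$
Now let $n\to\infty$.

*Case 2: $1\le p\le2$.* Identify $\mathbb R^{2^n}$ with the functions on $\{-1,1\}^n$, with norms taken for the uniform probability. Take $f_i(z)=z_i$, let $d_i$ be the $i$th coordinate function, and put $S_J:=\sum_{i\in J}d_i$. Pointwise, $\sum_i|x-d_i|\ge n-|S_I|$, so $\varphi^*\ge1-n^{-1/2}$. For $i\in J$,
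$$\|S_J/k-d_i\|_p\le\|S_J/k-d_i\|_2=\sqrt{1-1/k},$$
$$\|\operatorname{sign}(S_J)-d_i\|_1=1-E|S_J|/k\le1-1/\sqrt{3k}.$$
The last step follows from Hölder's inequality, $ES_J^2=k$, and $ES_J^4\le3k^2$. Again let $n\to\infty$.

*Case 3: $p=\infty$.* Index the coordinates by the pairs $i<j$ from $\{1,\dots,h\}$. Let $d_{ij}$ be the corresponding coordinate vector, and put $d_{ji}:=-d_{ij}$. Let the $i$th criterion be the mean distance to the points $d_{ij}$, $j\ne i$. Since $\|d_{ij}-d_{ji}\|_\infty=2$, we have $\varphi^*\ge1$. At
$$x:=\tfrac12\sum_{i\in J,\ j\notin J}d_{ij},$$
every criterion in $J$ equals $(h+k-2)/(2h-2)$, which tends to $1/2$ as $h\to\infty$. □

We do not know whether the Euclidean norm also minimizes $\kappa_k$ among all norms on $\mathbb R^s$ when $s\ge3$.

## 5. Subgradient Algorithms

Throughout this section, distances are Euclidean. We first assume that the criteria are convex, and extend them to $\mathbb R^n$ by $z\mapsto f_i(z^+)$. An *evaluation* at $z$ returns $f(z)$, an index $i$ with $f_i(z)=f(z)$, and a vector $w\in\partial f_i(z)$, which is necessarily nonnegative. The following is Polyak's method (Ref. 10) with target value $\tau$ and tolerance $\epsilon>0$.

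**Algorithm 5.1.**

Step 0. Choose $a_0$, and set $m:=0$.

Step 1. Evaluate at $\gamma(a_m)$, obtaining $\varphi(a_m)$ and $w_m$. If $\Delta_m:=\varphi(a_m)-\tau\le\epsilon$, stop with success.

Step 2. Put $W_m:=\langle w_m,\gamma(\cdot)\rangle$, and take $g_m\in\partial W_m(a_m)$. If $g_m=0$, stop with failure.

Step 3. Set $a_{m+1}:=a_m-\Delta_mg_m/|g_m|^2$, increase $m$ by one, and go to Step 1.

**Theorem 5.1.** Let the criteria be convex, $\tau\ge\varphi^*$, and $\Delta_0>\epsilon$. Suppose that some $M\ge0$ satisfies $W_m(a_m)\le M+\Delta_m$ whenever Step 2 is reached. Then Algorithm 5.1 stops with success after at most
$$28M/\epsilon+4\ln(7\Delta_0/\epsilon)$$
executions of Step 3.

**Proof.** By convexity,
$$\varphi(y)\ge\varphi(a_m)+W_m(y)-W_m(a_m),\qquad\text{for all }y. \tag{6}$$
Since $a_0$ is not optimal, $w_0\ne0$, and $\varphi$ is coercive. Hence, $\mathcal S:=\{\varphi\le\tau+\epsilon/3\}$ is compact and has a minimizer $y_0$ of $\varphi$ in its interior. Let $y_1$ be a point of $\mathcal S$ farthest from $y_0$, and put $\delta:=|y_1-y_0|>0$.

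We first show that each step contracts the distance to every point of $\mathcal S$. Suppose that $\Delta_m>\epsilon$ and $y\in\mathcal S$. Put $v:=a_m-y$ and $A:=W_m(a_m)$. By (6),
$$0\le W_m(y)\le A-2\Delta_m/3 .$$
The subgradient inequality gives $\langle g_m,v\rangle\ge2\Delta_m/3$, so $g_m\ne0$. Since $W_m(y)^2\le A(A-2\Delta_m/3)$, inequality (3) gives
$$\langle g_m,v\rangle\ge\Delta_m/3+|g_m|^2|v|^2/(2A).$$
Adding the two bounds, we obtain
$$|a_{m+1}-y|^2=|v|^2-\frac{\Delta_m}{|g_m|^2}\big(2\langle g_m,v\rangle-\Delta_m\big)\le\Big(1-\frac{\Delta_m}{2A}\Big)|v|^2. \tag{7}$$

The iterates cannot approach both $y_0$ and $y_1$. To use this, define
$$\theta_m:=\epsilon\,\big(|a_m-y_0|+|a_m-y_1|\big)/(7\delta)\ge\epsilon/7 .$$
If $\Delta_m>\epsilon$, the segment from $y_0$ to $a_m$ leaves $\mathcal S$ within distance $\delta$ of $y_0$. As $\varphi(y_0)\le\tau$, convexity yields $|a_m-y_0|\le3\delta\Delta_m/\epsilon$. Hence,
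$$\theta_m\le(6\Delta_m+\epsilon)/7\le\Delta_m .$$
Applying (7) to $y_0$ and $y_1$, we find
$$\theta_{m+1}\le\theta_m\Big(1-\frac{\Delta_m}{4(M+\Delta_m)}\Big)\le\theta_m-\frac{\theta_m^2}{4(M+\theta_m)}.$$

The function $\Phi(\theta):=\ln\theta-M/\theta$ is increasing and concave, with derivative $(M+\theta)/\theta^2$. Therefore, $\Phi(\theta_{m+1})\le\Phi(\theta_m)-1/4$. After $N$ executions of Step 3,
$$N/4\le\Phi(\Delta_0)-\Phi(\epsilon/7)\le\ln(7\Delta_0/\epsilon)+7M/\epsilon,$$
and the theorem follows. □

**Example 5.1.** If the criteria are convex and positively homogeneous, then $W_m(a_m)=\varphi(a_m)$, and we may take $M=\tau$.

Suppose instead that they are convex and Lipschitz continuous with constant $L$ for the maximum norm. Let $a_0$ lie in the convex hull of the demand points, and let $R$ be its diameter. Projection onto this hull increases no distance to a demand point, so the hull contains a minimizer. By (7), whose proof does not involve $M$, all iterates stay within distance $R$ of that minimizer. Thus, we may take $M=2LR$, and the target $\tau=\varphi^*$ gives error $\epsilon$ in $O(LR/\epsilon)$ steps.

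In the homogeneous case, the next result dispenses with knowledge of $\varphi^*$. For the Rawls problem, it removes the dependence on the weights from both the operation count and the core size of Ref. 7.

**Theorem 5.2.** Let the criteria be convex and positively homogeneous, and let $0<\epsilon\le1$.

(i) A point $x$ with $\varphi(x)\le(1+\epsilon)\varphi^*$ and a $(1+\epsilon)$-core with $O(1/\epsilon)$ elements can be found using $O(1/\epsilon)$ evaluations and $O(ns/\epsilon)$ further arithmetic operations, square roots included. The constants are absolute.

(ii) In dimension $s=N+1$, no deterministic method that knows the demand points and accesses the criteria through $N$ evaluations can guarantee $\varphi(x)<\sqrt{1+1/N}\,\varphi^*$.

**Proof.** (i) Evaluate at $\mathbf 1$, obtaining $w$ with $\sum_jw_j=f(\mathbf 1)$. If this sum is zero, then $\varphi\equiv0$. Otherwise, put $a:=\sum_jw_jd_j/f(\mathbf 1)$. For every $x$,
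$$\varphi(a)\le\varphi(x)+f(\mathbf 1)|a-x|\le\varphi(x)+\langle w,\gamma(x)\rangle\le2\varphi(x).$$
If $\varphi(a)=0$, then $a$ is optimal and any criterion is a 1-core. So assume that $\varphi^*>0$.

We maintain an interval $[l,l+\omega]$ containing $\varphi^*$, initially $[0,\varphi(a)]$, and a point of value at most $l+\omega$. In each round, run Algorithm 5.1 from this point with target $\tau:=l+\omega/3$ and tolerance $\omega/3$. Allow at most $84\tau/\omega+11$ executions of Step 3, each followed by Step 1.

If the run succeeds, keep its last point and the lower two thirds of the interval. Otherwise, let $J$ consist of the indices returned during the run. The run is also an unsuccessful run for the subproblem defined by $J$. By Theorem 5.1 with $M=\tau$, and since $4\ln14<11$, that subproblem has optimal value greater than $\tau$. We then keep the upper two thirds of the interval.

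Stop when $\omega\le\epsilon l$, which holds as soon as $\omega\le\epsilon\varphi^*/2$. The current point then has the required accuracy. Moreover, $l>0$, so some run was unsuccessful, and the last such run supplies a $(1+\epsilon)$-core. Since $\tau\le2\varphi^*$ and the widths decrease geometrically, there are $O(1/\epsilon)$ steps in total. Each takes $O(ns)$ operations.

(ii) Take the $2s$ demand points $\pm e_1,\dots,\pm e_s$, where $e_j$ is the $j$th coordinate vector. Let the $j$th criterion be the distance to one of $\pm e_j$, with the sign undecided at first.

At a query $z$, select the largest coordinate of $z$ among the undecided pairs, and decide that pair accordingly. Answer using the decided criteria only. These answers remain valid however the other signs are chosen.

After $N$ queries, some pair $j$ is still undecided. Given the output $x$, choose its sign $\sigma$ so that $\sigma x_j\le0$. Then $\varphi(x)\ge1$, whereas the centroid of the $s$ selected points has value $\sqrt{1-1/s}$. □

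The lower bound concerns methods that see the criteria only through evaluations. Particular objectives, such as a single Weber function, admit faster algorithms (Ref. 17).

Finally, we return to quasiconvex criteria. Suppose that at each iterate we can find a nonzero $w_m\ge0$ such that
$$\langle w_m,z-\gamma(a_m)\rangle\le0,\qquad\text{for all }z\in\mathbb R^n_+\text{ with }f(z)<\varphi(a_m). \tag{8}$$
In the setting of Ref. 1, a nonzero gradient of an active criterion has this property. The inequality in (8) is in fact strict, since $z$ can be increased slightly. Define $W_m$ and $g_m$ as before. If $g_m=0$, then $a_m$ is optimal, and we stop.

Inequality (3) supplies the angle condition under which Shor's geometrically decreasing steps converge (Ref. 19). No Lipschitz constant is needed.

**Theorem 5.3.** Let $x^*$ be optimal, $|x^*-a_0|\le r$, and $1<t\le\sqrt2$. Put $r_m:=rt^{-m}$ and $\sigma:=\sqrt{1-t^{-2}}$, and iterate
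$$a_{m+1}:=a_m-\sigma r_mg_m/|g_m|,$$
with $w_m$ as in (8). Unless the method stops earlier at an optimal point,
$$\min_{0\le m\le N}\varphi(a_m)\le\max\big\{f(t\gamma(x^*)),\ f(\gamma(x^*)+r_N\mathbf 1)\big\}.$$

**Proof.** Suppose that $\varphi(a_m)>f(t\gamma(x^*))$ for all $m\le N$. We show by induction that $v_m:=a_m-x^*$ satisfies $|v_m|\le r_m$.

By the strict form of (8), $A:=W_m(a_m)>tW_m(x^*)\ge0$. Hence, (3) gives
$$2A\langle g_m,v_m\rangle\ge\sigma^2A^2+|g_m|^2|v_m|^2\ge2\sigma A|g_m||v_m|.$$
It follows that
$$|v_{m+1}|^2\le|v_m|^2-2\sigma^2r_m|v_m|+\sigma^2r_m^2 .$$
The right-hand side is convex in $|v_m|\in[0,r_m]$. Its values at the endpoints are $\sigma^2r_m^2$ and $(1-\sigma^2)r_m^2$. Since $\sigma^2\le1/2$, both are at most $r_{m+1}^2$, which completes the induction. Thus, $\gamma(a_N)\le\gamma(x^*)+r_N\mathbf 1$, and the monotonicity of $f$ finishes the proof. □

For $t=1+\epsilon\le\sqrt2$ and $0<\delta<r$, take $N=\lceil\ln(r/\delta)/\ln(1+\epsilon)\rceil$. The best point found is then at least as good as an optimal location with all its distances multiplied by $1+\epsilon$, or with all of them increased by $\delta$. Unlike the iteration bound for the ellipsoid algorithm of Ref. 1, this number does not depend on the dimension.
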